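# $O(d/T)$ Pointwise Domination for Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising diffusion probabilistic model (DDPM) with $T$ steps is known to be within total variation distance $O(d/T)$ of its target, up to logarithmic factors. Such a bound allows the sampler to omit any set of smaller probability. We ask whether the error is instead spread over the target in proportion to its mass. We prove that it is, for exact scores and a quadratic log-SNR schedule. For every sub-Gaussian data distribution, the generated density is at least $\exp(-Cd\log^2T/T)$ times the target density **at every point of $\mathbb R^d$**. This is convergence in Rényi divergence of order infinity. It requires no smoothness, holds also for $T\ll d$, and is sharp up to logarithms. The property depends on the coefficients of the sampler: the standard design for low-dimensional data can miss events by a factor $e^{-cT}$, even when $d=1$. Lowering the time index of its denoiser by one restores domination, now at the rate $O(k\log^3T/T)$, where $k$ is the intrinsic dimension. With estimated scores, the guarantee for an event depends only on the score error along forward paths that start in that event. The proofs combine the convexity of a two-parameter free energy with a recoupling of the forward process that preserves its marginals.

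## 1 Introduction

A diffusion model corrupts data $X_0\sim p_{\mathsf{data}}$ through a forward process $X_0\to X_1\to\cdots\to X_T$. It generates samples through a reverse process $Y_T\to\cdots\to Y_1$ that starts from Gaussian noise (Sohl-Dickstein et al., 2015; Ho et al., 2020). The target is the law of $X_1$, a very slightly smoothed version of the data.

Li and Yan (2024a) proved that, with exact scores, the DDPM sampler satisfies $\mathsf{TV}(p_{X_1},p_{Y_1})\lesssim d\log^3T/T$. With a second choice of coefficients they replaced $d$ by an intrinsic dimension $k$. Their proof deletes mass from the reverse process until what remains lies below both $p_{X_1}$ and $p_{Y_1}$, and bounds the amount deleted. It does not say where the missing mass lies. A rare class, a tail event or a region of high reward could be lost completely.

**Prior convergence guarantees.** Three lines of work are relevant.

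- *Averaged discrepancies.* Following Chen et al. (2023a) and Benton et al. (2024), the Kullback–Leibler (KL) rate was improved to $\widetilde O(d^2/T^2)$ (Jain and Zhang, 2025; Jiao et al., 2025). Adaptivity to low dimension has been extended to other samplers and coefficients (Liang et al., 2025; Cai et al., 2026), and to information-theoretic notions of dimension (Aghapour and Bayraktar, 2026; Wainwright, 2026). Chen et al. (2026) reach high accuracy by adding rejection steps. All of these guarantees use averaged metrics.
- *Rényi divergence.* The work closest in aim is that of Liu et al. (2026), who study low-probability regions through Rényi divergence of finite order $\alpha$. They assume sub-Gaussian data and Lipschitz scores. Their iteration complexity is proportional to $\alpha^3/\varepsilon$, so it gives nothing at $\alpha=\infty$.
- *Pointwise estimates.* Classical density estimates for Euler schemes have constants that depend on the size or regularity of the coefficients (Bally and Talay, 1996; Lemaire and Menozzi, 2010). Li and Yan (2024a) and Aghapour and Bayraktar (2026) use pointwise estimates for a single step. These involve the local posterior covariance, which can be arbitrarily large between two modes, and they are averaged before being summed.

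This leaves the following question.

> *Does the output of DDPM contain almost all of the target at every point? That is, does $p_{Y_1}(x)\ge(1-\widetilde O(d/T))\,p_{X_1}(x)$ hold for every $x$?*

Equivalently, we ask for a bound on the max-divergence
$$
D_\infty(p_{X_1}\|p_{Y_1}):=\sup_{x\in\mathbb R^d}\log\frac{p_{X_1}(x)}{p_{Y_1}(x)} .
$$

| Reference | Discrepancy | Guarantee | Data assumption |
|---|---|---|---|
| Li and Yan (2024a) | TV | $d/T$ or $k/T$ | first moment |
| Jiao et al. (2025) | KL | $d^2/T^2$ | second moment |
| Liu et al. (2026) | Rényi, $\alpha<\infty$ | $T\propto\alpha^3/\varepsilon$ | sub-Gaussian, Lipschitz scores |
| **Theorem 1** | Rényi, $\alpha=\infty$ | $d/T$ | sub-Gaussian |
| **Theorem 2** | Rényi, $\alpha=\infty$ | $k/T$ | bounded support |

*Table 1: Guarantees with exact scores. Logarithmic factors are omitted, and the schedules differ between rows.*

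**Our contributions.**

- *Domination at rate $d/T$.* For the coefficients in Theorem 1 of Li and Yan (2024a) and a suitable schedule, the answer is yes. To our knowledge, this is the first max-divergence convergence rate for DDPM. No schedule improves it by more than logarithmic factors.
- *Domination at rate $k/T$.* For the coefficients in their Theorem 2, the answer is no. Shifting the time index of the denoiser by one gives a sampler that both dominates the target and adapts to unknown low-dimensional structure.
- *Local stability.* We lower bound the probability of any event in terms of the score error conditional on that event.

## 2 Problem set-up

**Forward process.** We divide the usual variance-preserving variables $X_t$ and $Y_t$ by $\sqrt{\overline\alpha_t}$, which changes no divergence. The forward process is then a Gaussian random walk started at $X_0$, with
$$
X_t\mid X_0\sim\mathcal N(X_0,v_tI_d),\qquad v_t=\frac{1-\overline\alpha_t}{\overline\alpha_t}.
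$$
Define
$$
\delta_t=v_t-v_{t-1},\qquad h_t=\frac{\delta_t}{v_t}=\frac{1-\alpha_t}{1-\overline\alpha_t},\qquad u_t=v_t-v_1 .
$$
Given endpoints $0<v_1\le1$ and $v_T\ge e$, we use the schedule
$$
v_t=v_1\exp\Big(\Lambda\frac{(t-1)^2}{(T-1)^2}\Big),\qquad \Lambda:=\log\frac{v_T}{v_1}. \tag{2.1}
$$
The analysis also uses (2.1) at $t=T+1$. We assume $T\ge C_0\Lambda$ for a large universal constant $C_0$, so that
$$
\bar h:=3\Lambda/T
$$
is small. The usual choice is $v_1=T^{-c_0}$ and $v_T=T^{c_1}$, which we call *polynomial endpoints*. Then $\Lambda\asymp\log T$, and (2.1) meets the step-size conditions of Li and Yan (2024a) up to constants. It is not the particular schedule displayed in their paper.

**Reverse process.** Let
$$
m_t(z)=\mathbb E[X_0\mid X_t=z]=z+v_t\nabla\log p_{X_t}(z)
$$
be the denoiser. Start from $Y_T\sim\mathcal N(0,VI_d)$ with $V=v_T+\omega$. The standard initialization corresponds to $\omega=1$. For $t=T,\dots,2$ and independent $Z_t\sim\mathcal N(0,I_d)$, consider three updates:
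$$
Y_{t-1}=(1-h_t)Y_t+h_t\,m_t(Y_t)+\sqrt{h_tv_t}\,Z_t, \tag{A}
$$
$$
Y_{t-1}=(1-h_t)Y_t+h_t\,m_t(Y_t)+\sqrt{h_tv_{t-1}}\,Z_t, \tag{B}
$$
$$
Y_{t-1}=(1-h_t)Y_t+h_t\,m_{t-1}(Y_t)+\sqrt{h_tv_{t-1}}\,Z_t. \tag{C}
$$
Sampler (A) is the design $\eta_t=\sigma_t^2=1-\alpha_t$ of Li and Yan (2024a, Theorem 1). Sampler (B) is the design $(\eta_t^\star,\sigma_t^\star)$ of their Theorem 2. Sampler (C) is (B) with the denoiser queried at the noise level that the step is about to reach. Shifts of the time label have been used as empirical corrections by Chen et al. (2023b) and Li et al. (2024). Scores are exact until Section 3.3.

**Notation.** We write $p=p_{X_1}$ and $q=p_{Y_1}$ for the continuous densities, and $\varphi_v$ for the density of $\mathcal N(0,vI_d)$. The letters $c$ and $C$ denote positive universal constants. The *surprisal* of a point $x$ is
$$
I(x):=\log\frac{\varphi_{v_1}(0)}{p(x)}=-\log\mathbb E\,e^{-\|x-X_0\|^2/(2v_1)}\ \ge0 .
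$$

## 3 Main results

### 3.1 General theory: domination at rate $d/T$

**Theorem 1.** *Run sampler (A) with schedule (2.1) and $\omega=1$. For every probability distribution $p_{\mathsf{data}}$ on $\mathbb R^d$ and every $x\in\mathbb R^d$,*
$$
\log\frac{q(x)}{p(x)}\ \ge\ -C\frac{d\Lambda^2}{T}+\frac{I(x)}{2T}-\frac{d+\|x\|^2}{2v_T}. \tag{3.1}
$$
*If moreover $\mathbb E\exp(\|X_0\|^2/R^2)\le2$ and $v_T\ge T(R^2+2)$, then*
$$
D_\infty(p\,\|\,q)\le C\frac{d\Lambda^2}{T}. \tag{3.2}
$$

When $R$ is polynomial in $T$, polynomial endpoints give the bound $\varepsilon=O(d\log^2T/T)$ in (3.2). We note several consequences.

- *Exact samples.* We have $q=e^{-\varepsilon}p+(1-e^{-\varepsilon})r$ for some density $r$. So the output can be realized as an exact draw from the target on an event of probability $e^{-\varepsilon}$.
- *Events of any rarity.* For every $f\ge0$, we have $\mathbb Ef(Y_1)\ge e^{-\varepsilon}\,\mathbb Ef(X_1)$. The importance weights $p/q$ never exceed $e^\varepsilon$. The TV distance and the Rényi divergences of all orders are at most $\varepsilon$. For KL alone, the rate of Jiao et al. (2025) is better when $T\gg d$.
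- *Few steps.* The theorem remains informative for $T\ll d$, where the $d/T$ bound in TV is vacuous. The log-likelihood lost per coordinate is $O(\log^2T/T)$ at every point.
- *Rare points are favored.* The surprisal enters (3.1) with a positive sign. The tail assumption is used only to absorb the last term of (3.1), which comes from the Gaussian initialization.

Part (a) of the next result shows that the rate is sharp and that the domination is one-sided. Part (b) shows that it depends on the coefficients.

**Proposition 1.**

*(a) Let $X_0=0$. For sampler (A) with $\omega=1$ and any increasing schedule with $v_T\ge2v_1$,*
$$
D_\infty(p\|q)\ge \frac d{10T}\qquad\text{and}\qquad D_\infty(q\|p)=\infty .
$$

*(b) Let $d=1$, and let $X_0$ be a standard Gaussian conditioned on $[-T^2,T^2]$. Fix $c_0>0$. Run sampler (B) with $0\le\omega\le\sqrt{v_T}$ and any increasing schedule satisfying $T^{-c_0}\le v_1\le1$, $v_T\ge T$ and $h_t\le1/2$. Then $D_\infty(p\|q)\ge cT$ for all large $T$.*

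The proof is in Appendix C.1.

### 3.2 Domination under unknown low-dimensional structure

By Proposition 1, neither (A) nor (B) dominates the target at a dimension-free rate. Sampler (C) does. Let $\mathcal X$ be the support of $p_{\mathsf{data}}$, and let $N_\epsilon(\mathcal X)$ be its covering number at radius $\epsilon$.

**Theorem 2.** *Suppose that $\|X_0\|\le R$ almost surely. Set*
$$
K:=\log N_{\sqrt{v_1/d}}(\mathcal X)+\log\big(3+4dR^2/v_1\big).
$$
*Run sampler (C) with schedule (2.1) and $\omega=\sqrt{v_T}$. If $T\ge C_0K\Lambda$, then*
$$
D_\infty(p\,\|\,q)\le C\frac{K\Lambda^2}{T}+\frac{d+2R^2}{\sqrt{v_T}} . \tag{3.3}
$$

Suppose that $d$ and $R$ are polynomial in $T$. Suppose also that $\mathcal X$ has intrinsic dimension $k\ge1$ in the sense of Li and Yan (2024a,b), so that its metric entropy at a sufficiently small polynomial scale is $O(k\log T)$. For polynomial endpoints with $c_1$ large and $T\gg k\log^2T$, Theorem 2 gives
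$$
p_{Y_1}(x)\ge\exp\big(-O(k\log^3T/T)\big)\,p_{X_1}(x)\qquad\text{for all }x\in\mathbb R^d .
$$
This is the rate that Li and Yan (2024a) obtain in TV. It now holds at every point, however far from $\mathcal X$, with no assumption on the curvature or reach of $\mathcal X$. The sampler does not need to know $k$. Its initial variance exceeds the standard one by a factor of at most $1+v_T^{-1/2}$.

### 3.3 Stability under score estimation error

Let $m^{(t)}$ be the denoiser used at step $t$, and let $1/b_t$ be its noise level:
$$
(m^{(t)},b_t)=(m_t,\,1/v_t)\ \text{ for (A)},\qquad (m^{(t)},b_t)=(m_{t-1},\,1/v_{t-1})\ \text{ for (C)}. \tag{3.4}
$$
In both samplers the injected noise has variance $h_t/b_t$. Let $\widehat Y_1$ be the output when each $m^{(t)}$ is replaced by an estimate $\widehat m^{(t)}$. For a Borel set $A$ with $p(A)>0$, define
$$
\mathcal E_A^2:=\frac12\sum_{t=2}^Th_tb_t\,\mathbb E\big[\|\widehat m^{(t)}(X_t)-m^{(t)}(X_t)\|^2\ \big|\ X_1\in A\big],\qquad \mathcal E:=\mathcal E_{\mathbb R^d}.
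$$
For (C), this measures the denoiser of level $t-1$ on inputs from level $t$.

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, let $\varepsilon\ge0$ be such that the lower bound on $\log(q/p)$ stated there is at least $-\varepsilon$ throughout $A$. Then*
$$
\mathbb P(\widehat Y_1\in A)\ge\exp\Big[-\Big(\sqrt{\log(1/p(A))+\varepsilon}+\mathcal E_A\Big)^2\Big]. \tag{3.5}
$$
*In addition, $p(A)-\mathbb P(\widehat Y_1\in A)\le\varepsilon+4\mathcal E$.*

The proof is in Appendix C.2. By (3.5), a rare mode survives if the score is accurate on noisy versions of that mode, whatever the error elsewhere.

The last assertion recovers the general TV bound of Li and Yan (2024a) on schedule (2.1). For (A), in their notation,
$$
\mathcal E^2=\tfrac12\sum_t(1-\alpha_t)\,\mathbb E\|s_t-s_t^\star\|^2\le\tfrac32\Lambda\,\varepsilon_{\mathsf{score}}^2 .
$$
Take $v_T\ge T^3(1+\mathbb E\|X_0\|)^2$. Markov's inequality gives $\mathbb P(\|X_1\|^2>v_T/T)\le d/T$. Applying Theorem 3 and (3.1) to subsets of $\{\|x\|^2\le v_T/T\}$ yields
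$$
\mathsf{TV}(p_{X_1},p_{\widehat Y_1})\lesssim d\Lambda^2/T+\varepsilon_{\mathsf{score}}\sqrt\Lambda
$$
under a first moment assumption alone.

## 4 Proof of Theorem 1

The preliminaries and Steps 1 and 2 apply to both (A) and (C), with $b_t$ as in (3.4) for $2\le t\le T+1$. The point $x$ is fixed throughout.

### 4.1 Preliminaries

We use the following properties of the schedule.

**Lemma 1.** *For $2\le t\le T$, schedule (2.1) satisfies:*

- *(a) $h_t\le(1-\frac1{2T})h_{t+1}$ and $h_{t+1}\le\bar h$;*
- *(b) $(h_{t+1}-h_t)\,u_t/v_t\le2\bar hh_t$;*
- *(c) $\sqrt{u_tu_{t+1}}\ge u_t+\frac12(\delta_t+\Delta_t^2)$, where $\Delta_t:=\sqrt{u_t}-\sqrt{u_{t-1}}$;*
- *(d) $\delta_t\le\delta_{t+1}\le4\delta_t$.*

*Proof.* See Appendix A.1. ∎

Let $\mu$ be the law of $X_0-x$, and let $Z\sim\mathcal N(0,I_d)$. For $a\in\mathbb R$ and $b>0$, define the free energy
$$
F(a,b):=\mathbb E\log\int\exp\Big(aZ^\top y-\frac b2\|y\|^2\Big)\mu(\mathrm dy).
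$$
Given $Z$, normalizing the integrand defines a Gibbs measure on $y$. Write $\langle\cdot\rangle$ for its expectation and $\mathsf{Cov}$ for its covariance. Note that $F(0,1/v_1)=-I(x)$.

**Lemma 2.** *The function $F$ is finite, differentiable and jointly convex, with*
$$
\partial_aF=a\,\mathbb E\,\mathsf{Tr}\,\mathsf{Cov},\qquad \partial_bF=-\tfrac12\mathbb E\langle\|y\|^2\rangle .
$$
*Moreover, $F(a,b)\le0$ whenever $a^2\le b$.*

*Proof.* These are standard facts about Gaussian free energies; see Appendix A.2. ∎

### 4.2 Step 1: representing the density by forward paths

Let $\mathsf B$ be the law of the random walk with $U_1=0$ and independent increments $U_t-U_{t-1}\sim\mathcal N(0,\delta_tI_d)$, for $t\le T+1$. Thus $x+U_t$ is the forward process started at $X_1=x$. Set
$$
r_t=U_{t-1}-(1-h_t)U_t,\qquad M_t=m^{(t)}(x+U_t)-x .
$$
The transition density of the sampler from $x+U_t$ to $x+U_{t-1}$ is
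$$
\varphi_{h_t/b_t}(r_t-h_tM_t)=\varphi_{h_tv_{t-1}}(r_t)\,e^{G_t+\zeta_t},\qquad G_t:=b_t\,r_t^\top M_t-\frac{h_tb_t}2\|M_t\|^2 .
$$
Here $\zeta_t=0$ for (C), while for (A)
$$
\zeta_t=\frac d2\log(1-h_t)+\frac{\|r_t\|^2}{2v_{t-1}} .
$$
Bayes' rule for Gaussians gives
$$
\varphi_{v_t}(U_t)\,\varphi_{h_tv_{t-1}}(r_t)=\varphi_{v_{t-1}}(U_{t-1})\,\varphi_{\delta_t}(U_t-U_{t-1}).
$$
Multiplying over $t$, the joint density of $(Y_1,\dots,Y_T)$ at $(x+U_1,\dots,x+U_T)$ equals
$$
\varphi_{v_1}(0)\,e^\Psi\prod_{t=2}^T\varphi_{\delta_t}(U_t-U_{t-1}),\qquad \Psi:=\log\frac{\varphi_V(x+U_T)}{\varphi_{v_T}(U_T)}+\sum_{t=2}^T(G_t+\zeta_t). \tag{4.1}
$$
Hence $q(x)=\varphi_{v_1}(0)\,\mathbb E_{\mathsf B}e^\Psi$. By Jensen's inequality, any path law $\mathsf Q$ under which $\Psi$ is integrable satisfies
$$
\log q(x)\ge\mathcal L(\mathsf Q):=\log\varphi_{v_1}(0)+\mathbb E_{\mathsf Q}\Psi-\mathsf{KL}(\mathsf Q\|\mathsf B). \tag{4.2}
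$$

For $\mathsf Q=\mathsf B$, this is the variational bound of Sohl-Dickstein et al. (2015). We allow any *admissible* $\mathsf Q$, meaning that $U_t\sim\mathcal N(0,u_tI_d)$ under $\mathsf Q$ for every $t$. Since $V\ge v_T$, admissibility gives
$$
\mathbb E_{\mathsf Q}\log\frac{\varphi_V(x+U_T)}{\varphi_{v_T}(U_T)}\ge-\frac{d\omega}{2v_T}-\frac{\|x\|^2}{2V}. \tag{4.3}
$$

### 4.3 Step 2: controlling discretization error by convexity

The variational bound is known to be a Riemann sum of denoising errors (Kingma et al., 2021), and the corresponding integral gives the exact log-density (Kong et al., 2023). After averaging over the data, the two can be compared using the monotonicity of the minimum mean-square error (Reeves and Pfister, 2025). That monotonicity is not available at a fixed $x$. We use the joint convexity of $F$ instead.

Put $a_t=b_t\sqrt{u_t}$ and $F_t=F(a_t,b_t)$. With $Z=U_t/\sqrt{u_t}$, the vector $M_t$ is the Gibbs mean $\langle y\rangle$ at $(a_t,b_t)$. Its Jacobian with respect to $U_t$ is $\Sigma_t:=b_t\mathsf{Cov}\succeq0$. Define
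$$
S_t=\mathbb E\,\mathsf{Tr}\,\Sigma_t,\qquad D_t=\mathbb E\langle\|y\|^2\rangle .
$$
Both quantities are nonnegative, and they are the same for all admissible laws.

**Lemma 3.** *Suppose that $\rho>0$ satisfies $h_tb_t\le\rho\,(b_t-b_{t+1})$. Then*
$$
\mathbb E_{\mathsf B}G_t\ge\rho\,(F_t-F_{t+1})-\ell_tS_t,
$$
*where*
$$
\ell_t:=h_t\big(b_tv_1-\tfrac12\big)+\rho\big(b_tu_t-b_{t+1}\sqrt{u_tu_{t+1}}\big).
$$

*Proof.* Under $\mathsf B$, the covariance of $r_t$ and $U_t$ in each coordinate is $u_{t-1}-(1-h_t)u_t=-h_tv_1$. Gaussian integration by parts therefore gives $\mathbb E\,r_t^\top M_t=-h_tv_1S_t$. Also $\mathbb E\|M_t\|^2=D_t-S_t/b_t$. Thus
$$
\mathbb E_{\mathsf B}G_t=h_t\big(\tfrac12-b_tv_1\big)S_t-\tfrac12h_tb_tD_t .
$$
By Lemma 2, $F$ lies above its tangent plane at $(a_t,b_t)$. This reads
$$
F_{t+1}-F_t\ge\big(b_{t+1}\sqrt{u_tu_{t+1}}-b_tu_t\big)S_t+\tfrac12(b_t-b_{t+1})D_t .
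$$
Multiply by $\rho$ and use the result to bound $\frac12h_tb_tD_t$. ∎

The step from $t$ to $t-1$ is thus charged to the increment of $F$ over the *adjacent* interval, from $t$ to $t+1$. This removes $D_t$, which is unbounded in $x$, from the error entirely.

### 4.4 Step 3: removing the covariance term by recoupling

We now specialize to (A). Here $b_t-b_{t+1}=h_{t+1}b_t$, so Lemma 1(a) allows $\rho=1-\frac1{2T}$. Write $w=u_t/v_t$, so that $b_tv_1=1-w$. Lemma 1(c) gives
$$
\ell_t\le(\rho h_{t+1}-h_t)\,w+\frac{h_t}2\big[1-\rho(1-h_{t+1})\big]-\rho(1-h_{t+1})\frac{\Delta_t^2}{2v_t}.
$$
The first term is at most $2\bar hh_t$ by Lemma 1(b). The bracket is at most $\frac1{2T}+\bar h\le2\bar h$. With $\theta:=3\bar h$, we obtain
$$
\ell_t\le\theta h_t-\frac{\Delta_t^2}{4v_t}. \tag{4.4}
$$
Since $\Delta_2^2=\delta_2=h_2v_2$, this gives $\ell_2\le0$.

There is no distribution-free bound on $S_t$, so the terms $\ell_tS_t$ with $t\ge3$ must be cancelled. We do this by making consecutive points of the path slightly more correlated. Under $\mathsf Q$, draw the first and last increments as under $\mathsf B$. For $3\le t\le T$, let
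$$
U_t\mid U_1,\dots,U_{t-1}\sim\mathcal N\Big(\Big(1+\frac{\theta\delta_t}{u_{t-1}}\Big)U_{t-1},\ \chi_t\delta_tI_d\Big),\qquad \chi_t:=1-2\theta-\frac{\theta^2\delta_t}{u_{t-1}} .
$$
Lemma 1(d) gives $\delta_t\le4u_{t-1}$, so $1-3\theta\le\chi_t\le1$. By induction $U_t\sim\mathcal N(0,u_tI_d)$, so $\mathsf Q$ is admissible.

*The gain.* For $3\le t\le T$, the covariance of $U_{t-1}$ and $U_t$ has increased by $\theta\delta_t$ in each coordinate. Gaussian integration by parts and (4.4) give
$$
\mathbb E_{\mathsf Q}G_t-\mathbb E_{\mathsf B}G_t=b_t\theta\delta_tS_t=\theta h_tS_t\ge\ell_tS_t .
$$
Summing Lemma 3 over $t$ yields
$$
\sum_{t=2}^T\mathbb E_{\mathsf Q}G_t\ge\rho\,(F_2-F_{T+1})\ge-\rho\,I(x). \tag{4.5}
$$
The last inequality uses Lemma 2 twice. First, $a_{T+1}^2\le b_{T+1}$, so $F_{T+1}\le0$. Second, $F$ is nondecreasing in $a\ge0$ and nonincreasing in $b$, so $F_2\ge F(0,1/v_1)=-I(x)$.

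*The cost.* The chain rule and the bound $\chi-1-\log\chi\le(1-\chi)^2$ on $[\frac12,1]$ give
$$
\mathsf{KL}(\mathsf Q\|\mathsf B)=\frac d2\sum_{t=3}^T\Big(\frac{\theta^2\delta_t}{u_{t-1}}+\chi_t-1-\log\chi_t\Big)\le7dT\theta^2 . \tag{4.6}
$$
For $2\le t\le T$, expanding the square gives
$$
\mathbb E_{\mathsf Q}\|r_t\|^2\ge d\big[h_t^2u_{t-1}+(1-h_t)^2\delta_t-2(1-h_t)\theta\delta_t\big].
$$
Using $v_{t-1}=(1-h_t)v_t$ and $\log(1-h_t)\ge-h_t-h_t^2$, we get
$$
\mathbb E_{\mathsf Q}\zeta_t\ge-d(h_t^2+\theta h_t)\ge-4d\bar h^2 . \tag{4.7}
$$

*Conclusion.* Substitute (4.3) and (4.5)–(4.7) into (4.2). Since $\log\varphi_{v_1}(0)=\log p(x)+I(x)$,
$$
\log q(x)\ge\mathcal L(\mathsf Q)\ge\log p(x)+\frac{I(x)}{2T}-67\,dT\bar h^2-\frac{d+\|x\|^2}{2v_T}.
$$
This is (3.1).

To prove (3.2), note that for all $y$,
$$
\frac{\|x-y\|^2}{2v_1}+\frac{\|y\|^2}{R^2}\ge\frac{\|x\|^2}{R^2+2v_1}.
$$
The sub-Gaussian assumption then gives
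$$
I(x)\ge\frac{\|x\|^2}{R^2+2}-\log2\ge\frac{T\|x\|^2}{v_T}-1 .
$$
So the last two terms of (3.1) sum to at least $-d/T$. ∎

## 5 Proof of Theorem 2

The recoupling in Section 4.4 acts in all $d$ directions, and its cost is proportional to $d$. Here we recouple only in the directions of the posterior covariance. These directions are random, so we read them from neighboring points of the path, which are held fixed.

### 5.1 Preliminaries

For (C) we have $\zeta_t=0$ and $b_t-b_{t+1}=h_tb_t$. So Lemma 3 applies with $\rho=1$. By Lemma 1(c) and $\Delta_t\ge\delta_t/(2\sqrt{u_t})$,
$$
\ell_t\le\frac{h_t(v_1+u_t)}{v_{t-1}}-h_t-\frac{\Delta_t^2}{2v_t}=\frac{h_t^2}{1-h_t}-\frac{\Delta_t^2}{2v_t}\le h_t^2\Big(2-\frac{v_t}{8u_t}\Big). \tag{5.1}
$$
Hence $\ell_t\le0$ outside the set
$$
\mathcal T:=\{2\le t\le T:\ u_t>v_t/16\}.
$$
We have $2\notin\mathcal T$, because $u_2/v_2=h_2$.

Fix $t\in\mathcal T$, and condition on $(U_{t-2},U_{t+1})$ under $\mathsf B$. We may write
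$$
U_{t-1}=\overline U_{t-1}+s'\xi',\qquad U_t=\overline U_t+s\,\xi .
$$
The bars denote conditional means. The vectors $\xi',\xi$ are standard Gaussian, independent of $(U_{t-2},U_{t+1})$, with cross-covariance $\varrho I_d$ for some $\varrho>0$. The Brownian bridge formulas give
$$
\frac1{s'^2}=\frac1{\delta_{t-1}}+\frac1{\delta_t+\delta_{t+1}},\qquad \frac1{s^2}=\frac1{\delta_{t-1}+\delta_t}+\frac1{\delta_{t+1}},\qquad \varrho^2=\frac{\delta_{t-1}\delta_{t+1}}{(\delta_{t-1}+\delta_t)(\delta_t+\delta_{t+1})}.
$$
By Lemma 1(d), $s'^2\ge2\delta_t/9$ and $s^2\ge\delta_t/2$, and
$$
ss'\ge\delta_t/3,\qquad s^2\le2\delta_t,\qquad \varrho^2\le1/2 . \tag{5.2}
$$

Let $\overline\Sigma_t=\mathbb E_{\mathsf B}[\Sigma_t\mid U_{t-2},U_{t+1}]$. The next lemma shows that a large trace forces this smoothed covariance to have a large Frobenius norm. It is the only place where the covering number enters.

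**Lemma 4.** *If $K\bar h\le2^{-12}$, then for every $x\in\mathbb R^d$ and $t\in\mathcal T$,*
$$
S_t\le96K+24\sqrt K\,\mathbb E\|\overline\Sigma_t\|_{\mathrm F}.
$$

*Proof.* See Appendix B. ∎

### 5.2 Main proof

Set $\theta=432\,\bar h\sqrt K$. Since $K\ge1$ and $T\ge C_0K\Lambda$, Lemma 4 applies and $\theta\le1/8$.

For $i\in\{0,1,2\}$, let $\mathcal T_i=\{t\in\mathcal T:t\equiv i \pmod 3\}$. Define a path law $\mathsf Q_i$ in two stages.

1. Draw from $\mathsf B$ all points of the path except the pairs $(U_{t-1},U_t)$ with $t\in\mathcal T_i$. The points drawn include $U_{t-2}$ and $U_{t+1}$ for each such $t$.
2. Draw these pairs conditionally independently, as in Section 5.1, but give $(\xi',\xi)$ the cross-covariance $\varrho I_d+\Theta_t$, where
$$
\Theta_t=\theta\,\overline\Sigma_t/\|\overline\Sigma_t\|_{\mathrm F}.
$$
If $\overline\Sigma_t=0$, take $\Theta_t=0$.

The second stage is well defined because $\varrho+\theta\le2^{-1/2}+\frac18<1$. Given the first stage, each individual point has the same conditional law as under $\mathsf B$. Hence $\mathsf Q_i$ is admissible. For $t\notin\mathcal T_i$, the pair $(U_{t-1},U_t)$ contains at most one second-stage point. Its law is therefore unchanged, and so is $\mathbb EG_t$.

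*The gain.* Let $t\in\mathcal T_i$. Conditional Gaussian integration by parts, (5.2) and $b_t\delta_t\ge h_t$ give
$$
\mathbb E_{\mathsf Q_i}G_t-\mathbb E_{\mathsf B}G_t=b_t\,ss'\,\mathbb E\,\mathsf{Tr}(\Theta_t\overline\Sigma_t)\ge\frac{\theta h_t}3\,\mathbb E\|\overline\Sigma_t\|_{\mathrm F}.
$$
By Lemma 4 and (5.1), the right side is at least
$$
6h_t^2(S_t-96K)\ge3\ell_tS_t-576\,\bar h^2K. \tag{5.3}
$$

*The cost.* The KL divergence of a standard bivariate Gaussian with correlation $r$ from one with correlation $\varrho$ is
$$
f(r)=\frac12\log\frac{1-\varrho^2}{1-r^2}-\frac{\varrho(r-\varrho)}{1-\varrho^2}.
$$
We have $f(\varrho)=f'(\varrho)=0$, and $f''(r)=(1+r^2)/(1-r^2)^2\le20$ for $0\le r\le2^{-1/2}+\frac18$. Diagonalizing $\Theta_t$ shows that each pair costs at most $10\|\Theta_t\|_{\mathrm F}^2\le10\theta^2$. Thus
$$
\mathsf{KL}(\mathsf Q_i\|\mathsf B)\le10\,\theta^2\,|\mathcal T_i|. \tag{5.4}
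$$

*Combining the three laws.* Let $\mathsf Q=\frac13(\mathsf Q_0+\mathsf Q_1+\mathsf Q_2)$, which is admissible. Each $t\in\mathcal T$ lies in exactly one $\mathcal T_i$. So the averaged gains (5.3) cancel the terms $\ell_tS_t$ in Lemma 3. Using (4.3), (5.4) and the convexity of KL divergence,
$$
\mathcal L(\mathsf Q)\ge\log\varphi_{v_1}(0)+F_2-F_{T+1}-\frac{\|x\|^2}{2V}-\frac d{2\sqrt{v_T}}-CT\bar h^2K. \tag{5.5}
$$
Since $b_2=1/v_1$, we have $\log\varphi_{v_1}(0)+F_2\ge\log p(x)$.

*The initialization.* It remains to bound $F_{T+1}$. Here $b_{T+1}=1/v_T$ and $a_{T+1}^2\le2/v_T$. In the definition of $F$, write $y=y'-x$ with $\|y'\|\le R$. The term $Z^\top x$ has mean zero, and $\|y\|^2\ge\|x\|^2-2R\|x\|$. Jensen's inequality then gives
$$
F_{T+1}\le\frac{R^2+R\|x\|-\|x\|^2/2}{v_T}.
$$
Consequently,
$$
-F_{T+1}-\frac{\|x\|^2}{2V}\ge\frac{\omega\|x\|^2}{2v_TV}-\frac{R\|x\|+R^2}{v_T}\ge-\frac{R^2V}{2\omega v_T}-\frac{R^2}{v_T}\ge-\frac{2R^2}{\sqrt{v_T}} .
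$$
Substituting this into (5.5) and using (4.2) proves (3.3). ∎

## 6 Discussion

With suitable coefficients, discretization removes at most a fraction $\widetilde O(d/T)$, or $\widetilde O(k/T)$, of the target density at any point. Samplers that differ only at second order in the step size can behave very differently in this respect.

Several questions remain open.

- The proof of Theorem 1 uses that $h_t$ increases, and both main proofs use that $\sqrt{v_t-v_1}$ is convex in $t$. We do not know whether domination holds for the particular schedule of Li and Yan (2024a).
- We have not determined the optimal logarithmic factors, or a matching lower bound for Theorem 2.
- We do not know whether Theorem 2 extends to $T\ll k$.

## Appendix A Proofs of auxiliary lemmas in Section 4

### A.1 Proof of Lemma 1

Let $\kappa=\Lambda/(T-1)^2$ and $\lambda_t=\kappa(2t-3)$, so that $h_t=1-e^{-\lambda_t}$. For $2\le t\le T+1$ we have $\lambda_t\le\bar h$ and $\lambda_t/2\le h_t\le\lambda_t$. For $2\le t\le T$ we have $\kappa\le h_{t+1}-h_t\le2\kappa$.

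(a) This follows from the bounds above and $h_{t+1}\le2\kappa T$.

(b) We have $u_t/v_t\le\min\{1,\kappa(t-1)^2\}\le\sqrt\kappa\,(t-1)$ and $h_t\ge\kappa(t-1)/2$. So the left side is at most $4\sqrt\kappa\,h_t$. Since $\Lambda\ge1$, this is at most $2\bar hh_t$.

(c) The function $z\mapsto\int_0^1e^{rz^2}\mathrm dr$ is increasing and log-convex on $[0,\infty)$. Therefore
$$
\sqrt{e^{z^2}-1}=z\Big(\int_0^1e^{rz^2}\mathrm dr\Big)^{1/2}
$$
is a product of nonnegative increasing convex functions, and is convex. It follows that $\sqrt{u_{t+1}}\ge\sqrt{u_t}+\Delta_t$. Multiply by $\sqrt{u_t}$ and use $2\sqrt{u_t}\,\Delta_t=\delta_t+\Delta_t^2$.

(d) We have $\delta_{t+1}/\delta_t=e^{\lambda_{t+1}}h_{t+1}/h_t$. Concavity of $1-e^{-\lambda}$ gives $1\le h_{t+1}/h_t\le\lambda_{t+1}/\lambda_t\le3$. Finally, $3e^{\bar h}\le4$. ∎

### A.2 Proof of Lemma 2

Choose $r_0$ with $\mu(\|y\|\le r_0)\ge1/2$, and put $z=aZ/b$. The Gibbs measure is proportional to $e^{-b\|y-z\|^2/2}\mu(\mathrm dy)$. By Jensen's inequality,
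$$
\frac b2\langle\|y-z\|^2\rangle\le-\log\int e^{-b\|y-z\|^2/2}\mu(\mathrm dy)\le\log2+\frac b2(\|z\|+r_0)^2 .
$$
So the logarithm defining $F$ and the moment $\langle\|y\|^2\rangle$ grow at most quadratically in $Z$, locally uniformly in $(a,b)$. This justifies differentiation under the expectation and every Gaussian integration by parts in the paper. It also makes $\Psi$ integrable under admissible laws. No moment assumption on $\mu$ is needed.

Differentiating gives the formula for $\partial_bF$, and
$$
\partial_aF=\mathbb E\,Z^\top\langle y\rangle=a\,\mathbb E\,\mathsf{Tr}\,\mathsf{Cov}.
$$
The exponent is linear in $(a,b)$, so Hölder's inequality gives joint convexity. Finally, Jensen's inequality gives $F(a,b)\le\log\int e^{(a^2-b)\|y\|^2/2}\mu(\mathrm dy)$, which proves the last claim. ∎

## Appendix B Proof of Lemma 4

Let $Z=U_t/\sqrt{u_t}$. Given $U_t$, draw $y$ from the Gibbs measure at $(a_t,b_t)$, and put $y_0=\mathbb Ey$. Then $y\in\mathcal X-x$ and $\|y-y_0\|\le2R$. Gaussian integration by parts gives
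$$
\sqrt{u_t}\,S_t=\mathbb E\,Z^\top(y-y_0).
$$

We first use a union bound over a net, as in Li and Yan (2024b). Let $z_1,\dots,z_N$ be the centers of a minimal cover of $\mathcal X-x$ by balls of radius $\epsilon=\sqrt{v_1/d}$. Define the event
$$
\mathcal G=\big\{Z^\top(z_j-y_0)\le\sqrt{2K}\,\|z_j-y_0\|\ \text{ for all }j\big\}.
$$
Then $\mathbb P(\mathcal G^c)\le Ne^{-K}\le v_1/(4dR^2)$. On $\mathcal G$,
$$
Z^\top(y-y_0)\le\sqrt{2K}\,(\|y-y_0\|+\epsilon)+\epsilon\|Z\| .
$$
By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $2R\sqrt{d\,\mathbb P(\mathcal G^c)}\le\sqrt{v_1}$ to the expectation. Hence
$$
\sqrt{u_t}\,S_t\le\sqrt{2K}\;\mathbb E\|y-y_0\|+4\sqrt{Kv_t}. \tag{B.1}
$$

Next we use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For a smooth map $f:\mathbb R^d\to\mathbb R^d$ whose values and Jacobian grow at most polynomially, and for independent standard Gaussian vectors $Z,Z'$, it states that
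$$
\mathbb E\|f(Z)-\mathbb Ef(Z)\|\le\frac\pi2\,\mathbb E\|\nabla f(Z)Z'\| .
$$
The right side is at most $2\,\mathbb E\|\nabla f(Z)\|_{\mathrm F}$.

Let $\overline M_t=\mathbb E[M_t\mid U_{t-2},U_{t+1}]$. This is a function of $\overline U_t\sim\mathcal N(0,(u_t-s^2)I_d)$, with Jacobian $\overline\Sigma_t$ and mean $y_0$. We split $y-y_0$ into three parts.

- By Cauchy–Schwarz, $\mathbb E\|y-M_t\|\le\sqrt{S_t/b_t}\le\sqrt{v_tS_t}$.
- Apply the Maurey–Pisier inequality in $\xi$. Since $\|\Sigma_t\|_{\mathrm F}\le\mathsf{Tr}\,\Sigma_t$, (5.2) gives $\mathbb E\|M_t-\overline M_t\|\le2sS_t\le2\sqrt{2\bar hv_t}\,S_t$.
- Apply it in $\overline U_t$. This gives $\mathbb E\|\overline M_t-y_0\|\le2\sqrt{v_t}\,\mathbb E\|\overline\Sigma_t\|_{\mathrm F}$.

Insert these bounds into (B.1), and use $u_t>v_t/16$:
$$
\frac{S_t}4\le\sqrt{2KS_t}+4\sqrt{K\bar h}\,S_t+3\sqrt K\,\mathbb E\|\overline\Sigma_t\|_{\mathrm F}+4\sqrt K .
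$$
Now $\sqrt{2KS_t}\le S_t/16+8K$, while $4\sqrt{K\bar h}\le1/16$ and $K\ge1$. Since $S_t$ is finite, rearranging proves the lemma. ∎

## Appendix C Proofs of the remaining results

### C.1 Proof of Proposition 1

**(a)** Here $m_t=0$, so $Y_t\sim\mathcal N(0,(v_t+e_t)I_d)$, where $e_T=1$ and
$$
e_{t-1}=\Big(\frac{v_{t-1}}{v_t}\Big)^2e_t+\frac{\delta_t^2}{v_t}.
$$
Unrolling the recursion and applying Cauchy–Schwarz,
$$
\frac{e_1}{v_1}\ge v_1\sum_{t=2}^Tv_t\Big(\frac1{v_{t-1}}-\frac1{v_t}\Big)^2\ge\frac{(1-v_1/v_T)^2}T\ge\frac1{4T}.
$$
Thus
$$
\log\frac{p(0)}{q(0)}\ge\frac d2\log\Big(1+\frac1{4T}\Big)\ge\frac d{10T}.
$$
Since $e_1>0$, the ratio $q/p$ is unbounded.

**(b)** First take untruncated data $\mathcal N(0,1)$, for which $m_t(z)=z/(1+v_t)$. Then $Y_t\sim\mathcal N(0,1+v_t+e_t)$, where $e_T=\omega-1$ and
$$
\frac{e_{t-1}}{(1+v_{t-1})^2}=\frac{e_t}{(1+v_t)^2}-\frac{\delta_t^2}{v_t(1+v_t)(1+v_{t-1})^2}.
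$$
The initial term $e_T/(1+v_T)^2$ is at most $T^{-3/2}$. Since $h_t\le1/2$, the steps with $v_t\le4$ satisfy $\sum\delta_t\ge1$. By Cauchy–Schwarz, these steps subtract at least $1/(500T)$ in total. So for large $T$,
$$
\mathsf{Var}(Y_1)\le(1+v_1)\Big(1-\frac1{1000T}\Big),\qquad \mathsf{Var}(m_t(Y_t))\le2\ \text{ for all }t .
$$
Put $\tau=T^2/(2(1+v_1))$, which lies in $[T^2/4,T^2/2]$. Gaussian tail bounds give
$$
\mathbb P(Y_1\ge T)\le e^{-\tau-T/4000},\qquad \mathbb P(X_1\ge T)\ge\frac{e^{-\tau}}{4T}. \tag{C.1}
$$

Now truncate the data at $R=T^2$. The untruncated posterior is Gaussian, with mean $m_t(z)$ and variance at most one. If $|m_t(z)|\le R/2$, conditioning it on $[-R,R]$ moves its mean by at most $2e^{-R^2/8}$. The transition kernels of the two samplers at such $z$ then differ in TV by at most $2T^{c_0/2}e^{-R^2/8}$. Along the untruncated chain, the condition $|m_t(Y_t)|\le R/2$ fails with probability at most $2e^{-R^2/16}$ at each step.

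Coupling the two chains step by step shows that their outputs differ in TV by at most $e^{-T^3}$ for large $T$. The same bound holds for the two targets. These errors are negligible in (C.1). For the truncated data we conclude that
$$
D_\infty(p\|q)\ge\log\frac{\mathbb P(X_1\ge T)}{\mathbb P(Y_1\ge T)}\ge\frac T{4000}-\log(16T).\qquad∎
$$

### C.2 Proof of Theorem 3

Let $\mathsf P$ and $\widehat{\mathsf P}$ be the laws of the whole sampler path with exact and estimated denoisers. Put $L=\log(1/p(A))$. We may assume $\mathcal E_A<\infty$.

For each $x\in A$, Sections 4 and 5 construct an admissible law $\mathsf Q_x$, measurable in $x$, with $\mathcal L(\mathsf Q_x)\ge\log p(x)-\varepsilon$. Draw $x\sim p(\cdot\mid A)$ and then $U\sim\mathsf Q_x$. Let $\mathsf Q^A$ be the law of the path $(x_t)_{t\le T}=(x+U_t)_{t\le T}$. Discarding $U_{T+1}$ can only decrease KL divergence, so (4.1) gives
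$$
H:=\mathsf{KL}(\mathsf Q^A\|\mathsf P)\le\mathbb E\big[L+\log p(x)-\mathcal L(\mathsf Q_x)\big]\le L+\varepsilon .
$$

Define the normalized innovation and the normalized error by
$$
n_t=\frac{x_{t-1}-(1-h_t)x_t-h_tm^{(t)}(x_t)}{\sqrt{h_t/b_t}},\qquad g_t=\sqrt{h_tb_t}\,\big(\widehat m^{(t)}-m^{(t)}\big)(x_t).
$$
All expectations below are under $\mathsf Q^A$. By admissibility, $x_t$ has the law of $X_t$ given $X_1\in A$. Hence $\frac12\sum_t\mathbb E\|g_t\|^2=\mathcal E_A^2$.

Let $\bar n_t=\mathbb E[n_t\mid x_t,\dots,x_T]$. Any law with mean $\bar n$ has KL divergence at least $\frac12\|\bar n\|^2$ from the standard Gaussian. The chain rule therefore gives $\frac12\sum_t\mathbb E\|\bar n_t\|^2\le H$. By Cauchy–Schwarz,
$$
\mathsf{KL}(\mathsf Q^A\|\widehat{\mathsf P})=H+\sum_t\mathbb E\big[-\bar n_t^\top g_t+\tfrac12\|g_t\|^2\big]\le\big(\sqrt H+\mathcal E_A\big)^2 .
$$
Since $x_1\in A$ almost surely under $\mathsf Q^A$, the left side is at least $-\log\mathbb P(\widehat Y_1\in A)$. This proves (3.5).

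For the last assertion we may assume $\varepsilon,\mathcal E\le1$, since it is trivial otherwise. Use $1-e^{-z}\le z$, together with $p(A)\mathcal E_A^2\le\mathcal E^2$ and $p(A)L\le1/e$:
$$
p(A)-\mathbb P(\widehat Y_1\in A)\le p(A)\big[\varepsilon+2\mathcal E_A\sqrt{L+\varepsilon}+\mathcal E_A^2\big]\le\varepsilon+2\mathcal E\sqrt{1/e+\varepsilon}+\mathcal E^2\le\varepsilon+4\mathcal E.\qquad∎
$$

## References

Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969.

Bally, V. and Talay, D. (1996). The law of the Euler scheme for stochastic differential equations II: Convergence rate of the density. *Monte Carlo Methods and Applications*, 2.

Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

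Cai, C., Jiao, Y., and Li, G. (2026). Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. (2023a). Sampling is as easy as learning the score. arXiv:2209.11215.

Chen, T., Zhang, R., and Hinton, G. (2023b). Analog bits: Generating discrete data using diffusion models with self-conditioning. *ICLR*.

Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Jain, N. and Zhang, T. (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.

Jiao, Y., Zhou, Y., and Li, G. (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.

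Kingma, D., Salimans, T., Poole, B., and Ho, J. (2021). Variational diffusion models. *NeurIPS*.

Kong, X., Brekelmans, R., and Ver Steeg, G. (2023). Information-theoretic diffusion. *ICLR*.

Lemaire, V. and Menozzi, S. (2010). On some non asymptotic bounds for the Euler scheme. *Electronic Journal of Probability*, 15.

Li, G. and Yan, Y. (2024a). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.

Li, G. and Yan, Y. (2024b). Adapting to unknown low-dimensional structures in score-based diffusion models. arXiv:2405.14861.

Li, M., Qu, T., Yao, R., Sun, W., and Moens, M.-F. (2024). Alleviating exposure bias in diffusion models through sampling with shifted time steps. *ICLR*.

Liang, J., Huang, Z., and Chen, Y. (2025). Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982.

Liu, W., Mazuelas, S., Yu, G., Liao, R., Wang, L., and Shen, Y. (2026). Convergence of denoising diffusion probabilistic models: A Rényi divergence perspective. arXiv:2610.24984.

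Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Reeves, G. and Pfister, H. D. (2025). Information-theoretic proofs for diffusion sampling. *ISIT*.

Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. (2015). Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*.

Wainwright, M. J. (2026). Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
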